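# Containment Rates of Conjunctive Queries under Description Logic Constraints Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query $q$ is contained in a query $q'$ under a schema if every answer to $q$ is an answer to $q'$. The *containment rate* measures how nearly this holds. It is the largest fraction of the answers to $q$ that are guaranteed to be answers to $q'$, in every finite database satisfying the schema.

Calvanese, De Giacomo and Lenzerini proved that containment is decidable for schemas in the Description Logic $\mathcal{DLR}_{reg}$. We show that the rate cannot even be approximated. We give one unary conjunctive query $q$, with ten atoms and no inequalities, and one atomic query $q'$, such that for every $0<\varepsilon<1/2$ no algorithm separates the schemas of rate at most $\varepsilon$ from those of rate at least $1-\varepsilon$. The schemas use only binary relations and no regular expressions. The proof encodes entangled strategies in finite databases. It relies on the Bowen–Chapman–Vidick strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ and on parallel repetition.

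We also show that $\varepsilon$ cannot be replaced by $0$ on either side. For unary connected queries without constants, and in the absence of regular expressions, it is decidable whether the rate is $0$ and whether it is $1$. If, in addition, $q$ is tree-structured, then the rate is rational and can be computed exactly.

## 1. Introduction

Query containment asks whether all answers to one query are answers to another. Often it would be enough to know that most of them are. On a given database, the fraction of answers to $q$ that also answer $q'$ is the confidence of the rule $q\to q'$. Under the name *containment rate*, it has been used for cardinality estimation [Hayek and Shmueli 2020]. A schema with cardinality constraints can guarantee a positive value for this fraction even when containment fails. This paper asks whether the best such guarantee can be computed.

Our starting point is the work of Calvanese, De Giacomo and Lenzerini [2005] on unions of conjunctive queries under $\mathcal{DLR}_{reg}$ constraints. Over arbitrary models, they decide containment in double exponential time, which is optimal [Lutz 2008]. Single exponential time suffices when the right-hand query is tree-structured, whatever cycles the left-hand query has. They also show that one inequality on the right makes the problem undecidable.

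Finite databases have been studied by means of linear inequalities, for entity-relationship schemas in [Lenzerini and Nobili 1990] and for Description Logics in [Calvanese 1996; Lutz et al. 2005]. Pratt-Hartmann [2009] proved finite conjunctive query answering decidable for the guarded two-variable fragment with counting. Reasoning about proportions and cardinalities of concepts is treated in [Peñaloza and Potyka 2017; Baader et al. 2020]. These works count instances of concepts, but not answers to cyclic queries.

On the negative side, undecidability with inequalities has been extended to very weak schemas [Gutiérrez-Basulto et al. 2015; Marcinkowski and Ostropolski-Nalewaja 2025]. Containment is also undecidable under bag semantics [Ioannidis and Ramakrishnan 1995; arXiv:2612.33121]. These results concern exact containment. We know of no earlier inapproximability result for containment under set semantics.

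We work in a setting where:

- Schemas are written in $\mathcal{DLR}$, that is, $\mathcal{DLR}_{reg}$ without regular expressions.
- Queries are unary unions of conjunctive queries, without constants, evaluated under set semantics.
- Databases are finite, and the rate $\rho(\mathcal S,q,q')$ is the infimum of the above fraction over the models of the schema $\mathcal S$.

We obtain the following results.

1. There are a fixed connected conjunctive query $q_0$ and a fixed atomic query $q_0'$ such that, for every $0<\varepsilon<1/2$, separating $\rho\le\varepsilon$ from $\rho\ge1-\varepsilon$ is as hard as the halting problem (Theorem 4.8). Thus no algorithm has a better worst-case error than the one that always answers $1/2$. Exact containment for this pair falls in the single exponential case of Calvanese et al.
2. For connected queries, both $\rho=0$ and $\rho=1$ are decidable, so the gap cannot be widened to either endpoint. If $q$ is also tree-structured, then $\rho$ is rational and computable (Theorem 3.3).
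3. If the queries are part of the input, the same gap arises with at most one cycle in each disjunct of $q$. It also arises when $q$ is a single concept atom and each disjunct of $q'$ is a tree with one inequality (Theorem 5.1).

So the two queries exchange roles. Cycles on the right make exact containment expensive, whereas cycles on the left make the rate uncomputable.

The closest earlier work is the refutation of the Aldous–Lyons conjecture [Bowen et al. 2024; Bowen, Chapman and Vidick 2025], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [Ji et al. 2020]. It turns non-local games into local tests on finite permutation actions. We use that idea and the underlying theorem on games. There the test is part of the input, and the translation is analyzed near value $1$. Our translation lets the schema enforce the measurement for each question exactly, and leaves only the agreement between two questions to be counted. One fixed query then serves for all games, and the fraction of passed tests *equals* a winning probability, however small.

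Section 2 defines the problem, and Section 3 treats the decidable cases. Section 4, which is independent of Section 3, proves the lower bound. Section 5 deals with single cycles and inequalities, and Section 6 concludes.

## 2. Schemas, Queries, and Rates in $\mathcal{DLR}$

### 2.1 Schemas

Concepts $C$ and relations $R$ are built from atomic concepts $A$ and atomic relations $P$ as follows:

$$C::=\top\mid A\mid\neg C\mid C_1\sqcap C_2\mid\exists[i]R\mid(\le k\,[i]R),$$
$$R::=\top_n\mid P\mid(i:C)\mid\neg R\mid R_1\sqcap R_2 .$$

In an interpretation $\mathcal I$, the relation $\top_n$ is a set of $n$-tuples that includes every $n$-ary relation, and $\neg R$ is the complement of $R$ within $\top_n$. The relation $(i:C)$ consists of the tuples of $\top_n$ whose $i$-th component is in $C$. The concepts $\exists[i]R$ and $(\le k\,[i]R)$ contain the objects that are the $i$-th component of at least one, respectively at most $k$, tuples of $R$. A *schema* is a finite set of inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$. All *models* in this paper are finite.

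For binary $R$, we write $\exists R.C$ for $\exists[1](R\sqcap(2:C))$, and $(\le1\,R.C)$ for $(\le1\,[1](R\sqcap(2:C)))$. Their conjunction is $(=1\,R.C)$, and $\forall R.C$ is $\neg\exists R.\neg C$. Writing $R^-$ for $R$ exchanges the two components.

### 2.2 Queries

A *query* $q(x)$ is a union of conjunctive queries with answer variable $x$. Its atoms are concepts and relations applied to variables. Following Calvanese et al., the *tuple-graph* of a disjunct has a node for each variable and for each tuple of variables occurring in a relation atom. Each tuple has one edge per position, leading to the variable in that position. A query is *connected*, or *tree-structured*, if the tuple-graph of every disjunct is connected, or a tree.

The *containment rate* is

$$\rho(\mathcal S,q,q')=\inf\left\{\frac{|q^{\mathcal I}\cap q'^{\mathcal I}|}{|q^{\mathcal I}|}\ :\ \mathcal I\text{ a finite model of }\mathcal S,\ q^{\mathcal I}\neq\emptyset\right\},$$

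with value $1$ if there is no such model. Thus $\rho=1$ means containment over finite databases.

### 2.3 Example

Suppose that every department is a main department or reports to one, and that at most three departments report to each main department:

$$\mathit{Dept}\sqsubseteq \mathit{Main}\sqcup\exists\mathit{Reports}.\mathit{Main},\qquad \mathit{Main}\sqsubseteq\mathit{Dept}\sqcap(\le3\,[2]\mathit{Reports}).$$

For $q(x)\leftarrow\mathit{Dept}(x)$ and $q'(x)\leftarrow\mathit{Main}(x)$, containment fails, but the rate is $1/4$.

Intermediate rates require number restrictions. If the schema and the queries have none, a counterexample object can be replaced by arbitrarily many clones, each tuple being replaced by all its variants. This preserves the schema and both queries, so the rate is $0$ or $1$.

## 3. Checking Extreme Rates and Tree-Structured Queries

In this section $q$ and $q'$ are connected. We combine linear inequalities with the removal of short cycles, as in the work on finite models cited above.

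By adding definitions to $\mathcal S$, we may assume that the queries use only atomic symbols of $\mathcal S$. Let $r\ge1$ bound the number of atoms in a disjunct. Let $\mathcal Q$ be the finite set of connected unary conjunctive queries with at most $r$ atoms over these symbols. Fix an integer $N\ge r$ larger than every number in $\mathcal S$.

### 3.1 Profiles and Pieces

The *type* of an object lists the subconcepts of $\mathcal S$ that it satisfies and the queries of $\mathcal Q$ that it answers. The *type* of a tuple lists its arity, the atomic relations containing it, and the types of its components. A *slot* $s=(\sigma,i)$ is a tuple type with a position.

The *profile* $\pi$ of an object consists of its type and a count $\pi(s)$ for each slot $s=(\sigma,i)$. This is the number of tuples of type $\sigma$ having the object in position $i$, truncated at $N$. The slot is *open* in $\pi$ if $\pi(s)=N$.

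We also use profiles as formal data. A profile *mentions* the tuple types for which it has a nonzero count. It is *legal* if:

- its counts vanish on the slots whose component type differs from its own type;
- its subconcepts are those dictated by the Boolean connectives and by its counts;
- it lists the query $A(x)$ exactly when it lists the atomic concept $A$;
- neither its type nor a tuple type it mentions violates an inclusion of $\mathcal S$.

A profile listing a disjunct of $q$ is *good* if it also lists a disjunct of $q'$, and *bad* otherwise.

A *piece* $P$ is a finite set of objects $u$ with declared profiles $\pi_u$, together with a set of tuples over them with declared atomic relations. The declarations give each tuple a type. We write $\deg_s(u)$ for the number of tuples of $P$ that have $u$ in slot $s$.

Let $P^+$ be obtained by attaching to each object $u$ a fresh copy of the body of each query listed in $\pi_u$. The piece is *coherent* if every query of $\mathcal Q$ that an object $u$ of $P$ answers in $P^+$ is listed in $\pi_u$. Coherence depends only on the declared types. We call an object type, or a tuple type, coherent if the piece consisting of one such object, or of one such tuple with distinct components, is coherent.

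Pieces and types taken from a model, with their true profiles, are coherent, since $P^+$ maps homomorphically into that model.

### 3.2 Reduction to Linear Inequalities

A nonempty set $\Pi$ of legal profiles is *admissible* if its object types and the tuple types it mentions are coherent. The system $L(\Pi)$ has unknowns $x_\pi\ge0$ for $\pi\in\Pi$, and $y_\sigma$ for the mentioned tuple types. For each of their slots $s=(\sigma,i)$, it requires

$$z_s:=y_\sigma-\sum_{\pi\in\Pi}\pi(s)\,x_\pi\ \ge\ 0,$$

with $z_s=0$ unless $s$ is open in some member of $\Pi$.

A solution is *positive* if all $x_\pi>0$. We write $g$ and $b$ for the sums of the $x_\pi$ over the good and the bad profiles. Every model yields an admissible $\Pi$ and, by counting, a positive solution.

A piece with profiles in $\Pi$ *fits* an integer solution if:

- it has at most $x_\pi$ objects of profile $\pi$;
- $\deg_s(u)\le\pi_u(s)$, unless $s$ is open in $\pi_u$;
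- in each slot, the total excess $\sum_u\max(0,\deg_s(u)-\pi_u(s))$ is at most $z_s$.

**Lemma 3.1.** *Let $\Pi$ be admissible, and let a coherent, possibly empty, piece $P$ fit a positive integer solution of $L(\Pi)$. For some $d\ge1$, there is a model of $\mathcal S$ with $dx_\pi$ objects declared to have profile $\pi$, for each $\pi$, that contains $d$ disjoint copies of $P$. Each object satisfies exactly its declared subconcepts, and every query of $\mathcal Q$ that it answers is declared.*

*Proof.* Create $x_\pi$ objects of each profile and $y_\sigma$ tuple nodes of each type, including those of $P$. In each slot $s=(\sigma,i)$, give every object $u$ the quota $\pi_u(s)$. Distribute $z_s$ further units among the objects in which $s$ is open, so as to cover the excess of $P$. The quotas sum to $y_\sigma$. Choose the $i$-th components of the $\sigma$-nodes outside $P$ so that all quotas are met.

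Take the incidence multigraph of objects and tuple nodes, delete the edges of $P$, and merge the nodes of $P$ into one vertex. This multigraph has a finite covering, of some degree $d$, with no cycle of length at most $2r+4$. Indeed, by residual finiteness of free groups, there is a finite group with one element $h_e$ for each edge $e$, such that no nonempty reduced word of at most that length in the $h_e$ is trivial. For each edge $e$ from $v$ to $w$ and each group element $h$, join $(v,h)$ to $(w,hh_e)$.

Expand each copy of the merged vertex to a copy of $P$. All slot counts are preserved. Distinct tuple nodes have distinct lists of components, since otherwise the covering would have a cycle of length at most four. So we have an interpretation. By legality and induction on expressions, the declared subconcepts are the true ones, and $\mathcal S$ is satisfied.

Suppose that $p\in\mathcal Q$ has a match at $u$. We show that $\pi_u$ lists $p$, by induction on the number of tuples in the image of the match. If there is none, coherence of the type of $u$ suffices.

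Otherwise, choose a tuple of the image that contains $u$. Let $P_0$ be the copy of $P$ to which this tuple belongs, or the tuple itself if it belongs to none. Delete the tuples of $P_0$ from the image. Each remaining connected part contains an object $v$ of $P_0$. It contains only one, because a second would give a short cycle in the covering. If the part has any atoms, it is a query of $\mathcal Q$ matched at $v$ with fewer tuples, so $\pi_v$ lists it. Hence $p$ has a match at $u$ in $P_0^+$, and coherence of $P_0$ applies. ∎

### 3.3 The Decidable Cases

A *witness* over $\Pi$ is a pair $(P,u)$ with the following properties. The piece $P$ is connected and coherent, has at most $r$ tuples and profiles in $\Pi$, and satisfies $\deg_s(v)\le\pi_v(s)$ for all $v$ and $s$. The object $u$ has a bad profile and answers $q$ within $P$. There are finitely many witnesses up to isomorphism. Since $N\ge r$, every match of $q$ at a bad object of a model gives one.

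Rate $0$ need not be attained by a single model, since many counterexamples may share a few good objects. We therefore consider copies of a witness that share a set $Z$ of objects. A triple $(v,\sigma,i)$ is a *crossing* if $v\in Z$ is the $i$-th component of a tuple of $P$ of type $\sigma$ that also has a component outside $Z$.

**Lemma 3.2.** *We have $\rho(\mathcal S,q,q')=0$ if and only if there are an admissible $\Pi$ for which $L(\Pi)$ has a positive solution, a witness $(P,u)$ over $\Pi$, and a set $Z$ of objects of $P$ with $u\notin Z$, such that:*

- *(a) for each crossing $(v,\sigma,i)$, the slot $(\sigma,i)$ is open in $\pi_v$;*
- *(b) $L(\Pi)$ has a solution with $g=0$, with $x_{\pi_v}\ge1$ for all objects $v$ of $P$ outside $Z$, and with $z_{(\sigma,i)}\ge1$ for all crossings.*

*Proof.* "$\Leftarrow$" Let $|P|$ be the total number of objects and tuples of $P$. Scale a positive rational solution to an integer solution $\xi_0$ with all $x_\pi\ge|P|$. Scale a rational solution as in (b) to an integer solution $\xi_1$ in which the lower bounds $1$ become $|P|$.

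Let $P_n$ consist of $n$ copies of $P$ that share $Z$ and the tuples lying within $Z$. It is coherent, since $P_n^+$ maps to $P^+$ preserving declared profiles. Degrees increase only at crossings, and the excess in a slot is at most $n|P|$. By (a) and (b), $P_n$ fits $\xi_0+n\xi_1$.

Lemma 3.1 gives a model with at least $dn$ answers to $q$ that do not answer $q'$, and at most $d\,g(\xi_0)$ that do. Since $n$ is arbitrary, the rate is $0$.

"$\Rightarrow$" Disjoint unions preserve the schema and the answers to connected queries. So there are models $\mathcal I_n$, with $g_n$ good and $b_n$ bad objects, such that $b_n/(g_n+1)\to\infty$. Call a sequence of numbers *large* if its quotient by $g_n+1$ tends to infinity, and *small* if this quotient is bounded.

Choose a match of $q$ at each bad object. After passing to a subsequence, all models have the same set $\Pi$ of profiles, and a large number of the chosen matches give the same witness $(P,u)$. For each object $v$ of $P$, let $c_n(v)$ be the number of distinct objects of $\mathcal I_n$ that play the role of $v$ in these matches. On a further subsequence, each $c_n(v)$ is large or small. Let $Z$ consist of the $v$ for which it is small. Then $u\notin Z$, and $x_{\pi_v}\ge c_n(v)$ is large for $v\notin Z$.

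Consider a crossing $(v,\sigma,i)$ whose tuple has the component $w\notin Z$. In $\mathcal I_n$, at least $c_n(w)$ tuples of type $\sigma$ have their $i$-th component among $c_n(v)$ objects of profile $\pi_v$. The difference $c_n(w)-Nc_n(v)$ is large. Hence, for large $n$, one of these objects has more than $N$ such tuples, which proves (a). This difference is also a lower bound on $z_{(\sigma,i)}$.

Rescaling now gives solutions that meet the lower bounds in (b) and have $g$ arbitrarily close to $0$. A feasible linear program that is bounded below attains its infimum, so (b) holds. ∎

**Theorem 3.3.** *Let $\mathcal S$ be a $\mathcal{DLR}$ schema, and let $q,q'$ be unary connected queries without constants.*

1. *It is decidable whether $\rho(\mathcal S,q,q')=1$.*
2. *It is decidable whether $\rho(\mathcal S,q,q')=0$.*
3. *If $q$ is tree-structured, then $\rho(\mathcal S,q,q')$ is rational and can be computed exactly.*

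*Proof.* (1) The rate is below $1$ exactly when some admissible $\Pi$ has a positive solution and a witness. Necessity was observed above. For sufficiency, scale a positive rational solution until the witness fits, and apply Lemma 3.1.

(2) The condition in Lemma 3.2 is a finite search, with two linear feasibility tests for each candidate.

(3) A tree-structured query is equivalent to a concept. Working from the leaves towards the answer variable, replace each tuple by $\exists[i]\big(R\sqcap\bigsqcap_{j\ne i}(j:C_j)\big)$. Here $i$ is the position of the parent, $R$ is the intersection of the relations on the tuple, and $C_j$ describes the subtree at position $j$. We may therefore assume that $q$ is a single atomic concept.

Every model has ratio $g/(g+b)$ for its own solution. Conversely, every positive rational solution with $g+b>0$ gives, by Lemma 3.1 with $P$ empty, a model whose ratio is at most $g/(g+b)$. When positive solutions exist, the rational ones are dense among all solutions.

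So we minimize $g$ subject to $L(\Pi)$ and $g+b=1$, for each admissible $\Pi$ that has a positive solution. The rate is the least of these rational optima, or $1$ if none of the programs is feasible. ∎

Item (1) is included for comparison. For binary relations it is essentially contained in [Pratt-Hartmann 2009].

## 4. Undecidability of Approximate Containment

The undecidability proof of Calvanese et al. forces a grid. A grid is ill suited to a gap result, since deleting a small fraction of its points cuts it into pieces of bounded size. We use structures arising from non-local games instead. Apart from the two theorems quoted next, the argument is elementary linear algebra.

### 4.1 Non-local Games

A *measurement* is a finite family of orthogonal projections on $\mathbb C^n$ that sum to the identity. For a finite set $V$, the unitary representations $U$ of the group $\mathbb F_2^V$ correspond to the measurements indexed by assignments $\gamma\in\mathbb F_2^V$, through

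$$P_\gamma=\mathbb E_a\,(-1)^{a\cdot\gamma}U_a,\qquad U_a=\sum_\gamma(-1)^{a\cdot\gamma}P_\gamma. \tag{1}$$

All expectations are uniform. A representation is *signed* if every $U_a$ is a signed permutation matrix. In that case all $U_a$ and $P_\gamma$ are real and symmetric.

A *synchronous game* $\mathcal G$ has finitely many questions $x$, with pairwise disjoint finite sets $V_x$ of variables. It has a nonempty finite list of edges $e=(x,x')$, each with a set $\mathit{Acc}_e$ of accepted assignments to $V_e=V_x\cup V_{x'}$. A *strategy* gives each $x$ a representation $U^x$ of $\mathbb F_2^{V_x}$ on a common space $\mathbb C^m$. If $R^x$ are the corresponding measurements, its *value* is

$$\mathbb E_{e=(x,x')}\sum_{\gamma\in\mathit{Acc}_e}\tfrac1m\operatorname{tr}\big(R^x_{\gamma|x}R^{x'}_{\gamma|x'}\big),$$

where $\gamma|x$ is the restriction of $\gamma$ to $V_x$.

**Theorem 4.1** ([Bowen, Chapman and Vidick 2025]; stated as Theorem 7.4 in [Bowen et al. 2024]). *From a Turing machine $M$ one can compute a synchronous game with the following properties. If $M$ halts, there is a strategy of value $1$ in which all $U^x$ are signed, and $U^x$ commutes with $U^{x'}$ for every edge $(x,x')$. If $M$ does not halt, every strategy has value at most $1/2$.*

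The original statement uses permutations of $2m$ points that commute with a fixed-point-free involution. These act by signed permutation matrices on its $(-1)$-eigenspace. We have omitted the properties that we do not need, and written the computable rational distribution on edges as a list with repetitions.

A *restriction game* $\mathcal H$ has finitely many *small* questions $x$ and *large* questions $y$. Each question $c$ has a finite set $V_c$ of variables, and we put $\Gamma_c=\mathbb F_2^{V_c}$. Each large question has a set $\mathit{Acc}_y\subseteq\Gamma_y$. Finally, there is a nonempty finite list of *links* $(x,y)$ with $V_x\subseteq V_y$. For a link, we regard $\Gamma_x$ as a subgroup of $\Gamma_y$.

Two players receive the two ends of a random link and answer with assignments $\chi$ and $\gamma$. They win if $\gamma\in\mathit{Acc}_y$ and $\gamma|x=\chi$. An *entangled strategy* consists of a nonnegative unit vector $f\in\mathbb R^n$ and measurements $P^x,Q^y$ on $\mathbb C^n$. It wins with probability

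$$\mathbb E_{(x,y)}\sum_{\gamma\in\mathit{Acc}_y}\ \sum_{i,j}f_if_j\,P^x_{\gamma|x}(i,j)\,\overline{Q^y_\gamma(i,j)}. \tag{2}$$

The supremum of (2) is denoted by $\operatorname{val}(\mathcal H)$. By Naimark dilation and the Schmidt decomposition, this is the usual entangled value.

The $k$-fold repetition $\mathcal H^k$ has $k$-tuples of questions and of links, disjoint unions of variable sets, and products of accepted sets. It is again a restriction game. Restriction games are *projection games*: an answer to the large question allows at most one winning answer to the small one.

**Theorem 4.2** ([Dinur, Steurer and Vidick 2015]). *There are constants $c,C>0$ such that, for every projection game $\mathcal H$ and every $k$,*

$$\operatorname{val}(\mathcal H^k)\le\big(1-C(1-\operatorname{val}(\mathcal H))^c\big)^{k/2}.$$

### 4.2 Games of Small Value

Given a synchronous game $\mathcal G$, let $\mathcal G^\circ$ be the restriction game whose small questions are those of $\mathcal G$ and whose large questions are its edges. Each edge $e=(x,x')$ contributes the links $(x,e)$ and $(x',e)$.

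This construction is known as oracularization. The next two lemmas adapt known rounding arguments, due to de la Salle [2022] and, using a level-set argument of Connes, to Vidick [2022]. We prove them in the form needed here.

For families $X=(X_\chi)$ and $Y=(Y_\chi)$ of matrices with $m$ columns, put $\langle X,Y\rangle=\frac1m\sum_\chi\operatorname{Re}\operatorname{tr}(X_\chi^*Y_\chi)$ and $\|X\|^2=\langle X,X\rangle$. A single matrix counts as a family with one member.

**Lemma 4.3.** *Let $A=(A_\chi)$ be positive semidefinite $m\times m$ matrices that sum to the identity, and let $\alpha=\|A\|^2$. There is a measurement $R$ on $\mathbb C^m$ with $\|R-A\|^2\le3(1-\alpha)$.*

*Proof.* By the spectral theorem, write each $A_\chi$ as a sum of $m$ matrices $b_ib_i^*$ with mutually orthogonal, possibly zero, vectors $b_i$. Taken over all $\chi$, the numbers $\mu_i=b_i^*b_i$ lie in $[0,1]$, sum to $m$, and satisfy $\sum\mu_i^2=\alpha m$. Hence the $m$ largest of them sum to at least $\alpha m$.

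Let $Z$ have the corresponding $b_i$ as columns. Since $ZZ^*\le I$, its singular values lie in $[0,1]$. Their sum is thus at least the sum of their squares, and so at least $\alpha m$. The polar decomposition gives an orthonormal basis $(o_i)$ with $\sum o_i^*b_i\ge\alpha m$. By Cauchy–Schwarz, $\sum|o_i^*b_i|^2\ge\alpha^2m$.

Let $R_\chi$ project onto the span of those $o_i$ whose $b_i$ came from $A_\chi$. Then $\langle R,A\rangle\ge\alpha^2$, and $\|R-A\|^2\le1+\alpha-2\alpha^2\le3(1-\alpha)$. ∎

**Lemma 4.4.** *If every strategy for $\mathcal G$ has value at most $1/2$, then $\operatorname{val}(\mathcal G^\circ)\le1-2^{-16}$.*

*Proof.* Let $(f,P,Q)$ win $\mathcal G^\circ$ with probability $1-\delta$. For a link $(x,e)$, let $Q^{e,x}_\chi$ be the sum of the $Q^e_\gamma$ with $\gamma\in\mathit{Acc}_e$ and $\gamma|x=\chi$. Averaging over links, define

$$w_{ij}=\mathbb E\sum_\chi\operatorname{Re}\Big(P^x_\chi(i,j)\overline{Q^{e,x}_\chi(i,j)}\Big),\qquad u_{ij}=\mathbb E\sum_\chi\frac{|P^x_\chi(i,j)|^2+|Q^{e,x}_\chi(i,j)|^2}{2}.$$

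The matrix $u$ is symmetric with row sums at most $1$. Moreover, $|w_{ij}|\le u_{ij}$ and $\sum w_{ij}f_if_j=1-\delta$. It follows that $\sum u_{ij}(f_i-f_j)^2\le2\delta$. Since $0\le f_if_j-\min(f_i^2,f_j^2)\le f_i|f_i-f_j|$, Cauchy–Schwarz gives

$$\sum_{i,j}w_{ij}\min(f_i^2,f_j^2)\ge1-\beta,\qquad\text{where }\beta=\delta+\sqrt{2\delta}.$$

For $t>0$, let $J_t=\{i:f_i^2>t\}$. The left side equals $\int_0^\infty\sum_{i,j\in J_t}w_{ij}\,dt$, while $\int_0^\infty|J_t|\,dt=1$. So some nonempty $J=J_t$ satisfies $\sum_{i,j\in J}w_{ij}\ge(1-\beta)|J|$.

Let $m=|J|$, and let $\iota:\mathbb C^J\to\mathbb C^n$ be the inclusion. Put $A^x=\iota^*P^x\iota$ and $B^{e,x}=\iota^*Q^{e,x}\iota$. These families have norm at most $1$, and $\mathbb E\langle A^x,B^{e,x}\rangle\ge1-\beta$. Consequently,

$$\mathbb E\|A^x\|^2\ge1-2\beta,\qquad \mathbb E\|\iota A^x-Q^{e,x}\iota\|^2\le2\beta.$$

Lemma 4.3 gives measurements $R^x$ on $\mathbb C^J$ with $\mathbb E\|R^x-A^x\|^2\le6\beta$. Hence the families $D^{e,x}=\iota R^x-Q^{e,x}\iota$ satisfy $\mathbb E\|D^{e,x}\|^2\le16\beta$.

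Use the $R^x$ as a strategy for $\mathcal G$. On an edge $e=(x,x')$, it loses with probability $\sum\|R^x_\chi R^{x'}_\psi\|^2$, summed over the pairs $(\chi,\psi)$ that do not come from an accepted assignment. For such a pair, $Q^{e,x}_\chi Q^{e,x'}_\psi=0$, so

$$\iota R^x_\chi R^{x'}_\psi=D^{e,x}_\chi R^{x'}_\psi+Q^{e,x}_\chi D^{e,x'}_\psi .$$

Each of the families $R^{x'}$ and $Q^{e,x}$ consists of mutually orthogonal projections. The loss on $e$ is therefore at most $2\|D^{e,x}\|^2+2\|D^{e,x'}\|^2$, and the average loss is at most $64\beta$. Thus $\beta\ge2^{-7}$, which implies $\delta>2^{-16}$. ∎

A *system* for a restriction game consists of a finite nonempty set $\Omega$ and, for each question $c$, a signed representation $U^c$ of $\Gamma_c$ on $\mathbb R^\Omega$. We require that its measurements satisfy $P^y_\gamma=0$ for all large $y$ and $\gamma\notin\mathit{Acc}_y$. The system is *perfect* if $U^x_a=U^y_a$ for all links $(x,y)$ and all $a\in\Gamma_x$.

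**Lemma 4.5.** *From a Turing machine $M$ and a rational $\eta>0$, one can compute a restriction game $\mathcal H$ that has a perfect system if $M$ halts, and satisfies $\operatorname{val}(\mathcal H)\le\eta$ otherwise.*

*Proof.* Take $\mathcal G$ from Theorem 4.1 and put $\mathcal H=(\mathcal G^\circ)^k$. If $M$ does not halt, Lemma 4.4 and Theorem 4.2 give $\operatorname{val}(\mathcal H)\le\kappa^k$ for an absolute rational constant $\kappa<1$. Choose $k$ with $\kappa^k\le\eta$.

If $M$ halts, the commuting representations at the two ends of an edge $e$ combine into a signed representation of $\Gamma_e$. Its projections are $R^x_{\gamma|x}R^{x'}_{\gamma|x'}$. Since the value is $1$, those with $\gamma\notin\mathit{Acc}_e$ have trace zero, and so vanish. This is a perfect system for $\mathcal G^\circ$. Tensor products of signed permutation matrices are again such matrices, so its $k$-th tensor power is a perfect system for $\mathcal H$. ∎

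### 4.3 Reduction of Games to Containment Rates

The two queries are independent of the game:

$$\begin{aligned}
q_0(t)\ \leftarrow\ &\mathit{From}(t,m)\wedge\mathit{Tag}(p,m)\wedge\mathit{To}(t,m')\wedge\mathit{Tag}(p',m')\wedge{}\\
&\mathit{Small}(t,o)\wedge\mathit{In}(p,o)\wedge\mathit{In}(p',o)\wedge{}\\
&\mathit{Large}(t,o')\wedge\mathit{In}(p,o')\wedge\mathit{In}(p',o'),\\
q_0'(t)\ \leftarrow\ &\mathit{Mark}(t).
\end{aligned}$$

Informally, $t$ names two points and two orbits, and $q_0$ checks that both points lie in both orbits. Because of the auxiliary variables $m,m'$, no variable occurs in both a first and a second position. Hence $q_0$ can also be matched on a single pair that belongs to all six relations.

Given a restriction game $\mathcal H$ and an integer $K\ge1$, we build a schema $\mathcal S_{\mathcal H,K}$ in three parts. The atomic concepts $L_\ell$, $B_\theta$, $T_\tau$ introduced below, together with $\mathit{Mark}$, are asserted to be pairwise disjoint.

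**Encoding of the representations.** A *block type* $\theta$ for a question $c$ is a signed representation of $\Gamma_c$ of some dimension $n_\theta$ with $1\le n_\theta\le|\Gamma_c|$. If $c$ is large, we require its projections to vanish outside $\mathit{Acc}_c$. The block types for $c$ form a finite computable set $\Theta_c$, and we take these sets to be disjoint.

A *label* $\ell$ assigns to every question $c$ a pair $\ell(c)=(\theta,i)$ with $\theta\in\Theta_c$ and $1\le i\le n_\theta$. We use the abbreviations

$$\mathit{Point}=\bigsqcup_\ell L_\ell,\qquad \mathit{Pos}_{\theta,i}=\bigsqcup_{\ell(c)=(\theta,i)}L_\ell,\qquad \mathit{Block}_c=\bigsqcup_{\theta\in\Theta_c}B_\theta.$$

For all $c$, $\theta\in\Theta_c$ and $i\le n_\theta$, we assert

$$\begin{gathered}\mathit{Point}\sqsubseteq(\le1\,\mathit{In}.\mathit{Block}_c),\qquad \mathit{Pos}_{\theta,i}\sqsubseteq\exists\mathit{In}.B_\theta,\\ B_\theta\sqsubseteq(=1\,\mathit{In}^-.\mathit{Pos}_{\theta,i}).\end{gathered} \tag{3}$$

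**Encoding of the tests.** A *test* is a triple $\tau=(x,y,a)$, where $(x,y)$ is a link and $a\in\Gamma_x$. We list the tests with repetitions, so that a uniform entry amounts to a uniform link followed by a uniform $a$. Each entry has its own concept $T_\tau$, and $\mathit{Trial}=\bigsqcup_\tau T_\tau$.

Write $\mathbf e_i$ for the standard basis vectors. If $\ell(c)=(\theta,i)$ and $\theta_a\mathbf e_i=s\,\mathbf e_j$ with $s=\pm1$, put $a\cdot\ell(c)=(\theta,j)$ and $\operatorname{sgn}_c(\ell,a)=s$. A pair of labels $(\ell,\ell')$ *suits* $\tau=(x,y,a)$ if

$$\ell'(x)=a\cdot\ell(x),\qquad\ell'(y)=a\cdot\ell(y),\qquad\operatorname{sgn}_x(\ell,a)=\operatorname{sgn}_y(\ell,a).$$

We assert

$$\mathit{Point}\sqsubseteq(=1\,\mathit{Tag}.\top)\sqcap\forall\mathit{Tag}.\Big((\le1\,\mathit{Tag}^-.\top)\sqcap\bigsqcap_\tau(=1\,\mathit{From}^-.T_\tau)\Big), \tag{4}$$

$$\mathit{Trial}\sqsubseteq(=1\,\mathit{From}.\top)\sqcap\forall\mathit{From}.\exists\mathit{Tag}^-.\mathit{Point}, \tag{5}$$

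and, for each entry $\tau=(x,y,a)$,

$$\begin{aligned}T_\tau\sqsubseteq{}&\forall\mathit{Small}.\mathit{Block}_x\sqcap\forall\mathit{Large}.\mathit{Block}_y\sqcap{}\\&\bigsqcup_{(\ell,\ell')\text{ suits }\tau}\big(\forall\mathit{From}.\forall\mathit{Tag}^-.L_\ell\ \sqcap\ \forall\mathit{To}.\forall\mathit{Tag}^-.L_{\ell'}\big).\end{aligned} \tag{6}$$

**Encoding of the scale.** The last assertions supply answers to both queries, at least one for every $K$ trials. With fresh binary relations $D_1,\dots,D_K$, they are

$$\begin{gathered}\exists\mathit{From}.\top\sqsubseteq\mathit{Trial}\sqcup\mathit{Mark},\\ \mathit{Mark}\sqsubseteq\exists[1](\mathit{From}\sqcap\mathit{To}\sqcap\mathit{Tag}\sqcap\mathit{Small}\sqcap\mathit{Large}\sqcap\mathit{In}),\end{gathered} \tag{7}$$

$$\mathit{Trial}\sqsubseteq\bigsqcup_{j\le K}\exists D_j.\mathit{Mark},\qquad\mathit{Mark}\sqsubseteq\bigsqcap_{j\le K}(\le1\,D_j^-.\top). \tag{8}$$

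### 4.4 Correctness of the Reduction

Let $\mathcal I$ be a model of $\mathcal S_{\mathcal H,K}$ containing at least one trial. By (5), the set $\Omega=\mathit{Point}^{\mathcal I}$ is nonempty.

By (3), for each question $c$, every point is $\mathit{In}$ exactly one member of $\mathit{Block}_c$, which we call its $c$-block. The points in a block of type $\theta$ occupy each of the positions $1,\dots,n_\theta$ exactly once. Let $U^c$ act on each $c$-block according to its type. This defines a system on $\Omega$.

By (4) and (5), the trials correspond bijectively to the pairs $(p,\tau)$ of a point and an entry of the list of tests. For $\tau=(x,y,a)$, we say that the trial $(p,\tau)$ *passes* if $U^x_a\mathbf e_p=U^y_a\mathbf e_p$.

**Lemma 4.6.** *In such a model, every trial in $q_0^{\mathcal I}$ passes, and the fraction of trials that pass is at most $\operatorname{val}(\mathcal H)$.*

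*Proof.* Fix a trial $t=(p,\tau)$ with $\tau=(x,y,a)$, and a pair $(\ell,\ell')$ for which $t$ satisfies the disjunct in (6). Then $\ell$ is the label of $p$.

Suppose that $t$ answers $q_0$. By (4) and (5), the match sends the variable $p$ to the point $p$. By (6), it sends $p'$ to a point with label $\ell'$, and $o,o'$ into $\mathit{Block}_x$ and $\mathit{Block}_y$. So $p$ and $p'$ have the same $x$-block and the same $y$-block. Since $(\ell,\ell')$ suits $\tau$, both $U^x_a$ and $U^y_a$ send $\mathbf e_p$ to $s\,\mathbf e_{p'}$, with the same sign $s$. Thus $t$ passes.

The two signs agree whether or not $t$ answers $q_0$. Hence the scalar product of $U^x_a\mathbf e_p$ and $U^y_a\mathbf e_p$ is never $-1$: it is $1$ if $t$ passes, and $0$ otherwise. By (1), the fraction of trials that pass is exactly

$$\mathbb E_{(x,y)}\,\mathbb E_{a\in\Gamma_x}\frac{\operatorname{tr}(U^x_aU^y_a)}{|\Omega|}=\mathbb E_{(x,y)}\sum_{\gamma\in\Gamma_y}\frac{\operatorname{tr}(P^x_{\gamma|x}P^y_\gamma)}{|\Omega|}.$$

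Only $\gamma\in\mathit{Acc}_y$ contribute. This is the winning probability (2) for $Q^y=P^y$ and $f_i=|\Omega|^{-1/2}$. ∎

**Lemma 4.7.** *If $\mathcal H$ has a perfect system, then $\mathcal S_{\mathcal H,K}$ has a model with $|\mathit{Trial}|=K\,|\mathit{Mark}|>0$ in which every trial passes and answers $q_0$.*

*Proof.* Take $\Omega$ as the set of points. Ignoring signs, each $\Gamma_c$ acts on $\Omega$ with orbits of size at most $|\Gamma_c|$. Number the points of each orbit. The restriction of $U^c$ to the orbit is then a block type $\theta$. Create an object in $B_\theta$ for the orbit, and relate its points to that object by $\mathit{In}$. Give each point the label that records its types and positions. Then (3) holds, and the system defined by the blocks is the given one.

For each point $p$, add an object $m_p$ with $\mathit{Tag}(p,m_p)$. For each $p$ and each entry $\tau=(x,y,a)$, add an object $t$ in $T_\tau$. Since the system is perfect, $U^x_a\mathbf e_p=U^y_a\mathbf e_p=\pm\mathbf e_{p'}$ for some $p'$. Relate $t$ by $\mathit{From}$, $\mathit{To}$, $\mathit{Small}$ and $\mathit{Large}$ to $m_p$, $m_{p'}$, the $x$-block of $p$ and the $y$-block of $p$, respectively. The labels of $p$ and $p'$ suit $\tau$. So (4)–(6) hold, and $t$ passes and answers $q_0$.

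Finally, take $K$ disjoint copies of this structure. For each original trial $t$, add an object $d_t$ in $\mathit{Mark}$, and relate the $j$-th copy of $t$ to it by $D_j$. Relate $d_t$, by all six relations of $q_0$, to a fresh object that is in no atomic concept. Let $\top_2$ consist of all pairs used. Then (7) and (8) hold as well. ∎

**Theorem 4.8.** *From a Turing machine $M$ and a rational $\varepsilon>0$, one can compute a schema $\mathcal S$ such that*

- *if $M$ halts, then $\rho(\mathcal S,q_0,q_0')\le\varepsilon$;*
- *if $M$ does not halt, then $\rho(\mathcal S,q_0,q_0')\ge1-\varepsilon$.*

*The schema uses only binary relations. It has no regular expressions and no inclusions between relations, and all its number restrictions have bound $1$.*

*Proof.* Let $K=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon/K$. Take $\mathcal H$ from Lemma 4.5, and let $\mathcal S=\mathcal S_{\mathcal H,K}$. By (7), in every model, each member of $\mathit{Mark}$ answers $q_0$, and every other answer to $q_0$ is a trial.

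If $M$ halts, the model of Lemma 4.7 has ratio $1/(K+1)\le\varepsilon$.

Suppose that $M$ does not halt, and take a model in which $q_0$ has an answer. If it contains no trial, its ratio is $1$. Otherwise, Lemma 4.6 and (8) bound the number of trials answering $q_0$ by $\eta\,|\mathit{Trial}|\le\eta K\,|\mathit{Mark}|=\varepsilon\,|\mathit{Mark}|$. The ratio is then at least $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

Choosing $\varepsilon$ small enough gives the following consequence.

**Corollary 4.9.** *For each fixed $0<\lambda<1$, it is undecidable whether a given schema satisfies $\rho(\mathcal S,q_0,q_0')\ge\lambda$. For each constant $c<1/2$, no algorithm computes $\rho(\mathcal S,q_0,q_0')$ with additive error at most $c$.*

Both queries are connected. By Theorem 3.3, the first alternative in Theorem 4.8 cannot be strengthened to $\rho=0$, nor the second to $\rho=1$.

## 5. Single Cycles and Inequalities

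The query $q_0$ has several cycles, because it must read from the database which test to perform. If the queries may depend on the game, the test can be written into them. For an entry $\tau=(x,y,a)$ and a label $\ell$, consider the tree-structured conjunction

$$\begin{aligned}\varphi_{\tau,\ell}(t,z,z')={}&T_\tau(t)\wedge\mathit{From}(t,m)\wedge\mathit{Tag}(p,m)\wedge L_\ell(p)\wedge{}\\
&\mathit{In}(p,o)\wedge\mathit{Block}_x(o)\wedge\mathit{In}(z,o)\wedge\mathit{Pos}_{a\cdot\ell(x)}(z)\wedge{}\\
&\mathit{In}(p,o')\wedge\mathit{Block}_y(o')\wedge\mathit{In}(z',o')\wedge\mathit{Pos}_{a\cdot\ell(y)}(z').\end{aligned}$$

As in the tiling query of Calvanese et al., the variables $z$ and $z'$ are joined by a path of four binary atoms. We may close this path into a cycle, or add the inequality $z\ne z'$.

**Theorem 5.1.** *Fix $0<\varepsilon<1/2$, and let the schema and both queries be part of the input.*

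1. *No algorithm separates $\rho\le\varepsilon$ from $\rho\ge1-\varepsilon$, even when $q'$ is atomic and each disjunct of $q$ has a connected tuple-graph with at most one cycle.*
2. *No algorithm separates $\rho=0$ from $\rho\ge1-\varepsilon$, even when $q$ is a single concept atom and each disjunct of $q'$ is a tree-structured conjunction with one added inequality.*

*Proof.* We may assume that $\varepsilon$ is rational. Use the schema from Theorem 4.8. In a model, consider a trial $t=(p,\tau)$. There is exactly one choice of $\ell,z,z'$ for which $\varphi_{\tau,\ell}(t,z,z')$ can be satisfied. Namely, $\ell$ is the label of $p$, $U^x_a\mathbf e_p=\pm\mathbf e_z$ and $U^y_a\mathbf e_p=\pm\mathbf e_{z'}$. The signs agree, so $t$ passes exactly when $z=z'$.

For (1), take $q(t)\leftarrow\mathit{Mark}(t)\vee\bigvee_{\tau,\ell}\varphi_{\tau,\ell}(t,z,z)$ and $q'=q_0'$. The answers to $q$ are the members of $\mathit{Mark}$ and the trials that pass. The computation in the proof of Theorem 4.8 applies unchanged.

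For (2), take $q(t)\leftarrow\mathit{Trial}(t)$ and $q'(t)\leftarrow\bigvee_{\tau,\ell}\big(\varphi_{\tau,\ell}(t,z,z')\wedge z\ne z'\big)$. The ratio in a model is the fraction of trials that do not pass. If $M$ halts, it is $0$ in the model of Lemma 4.7. Otherwise it is always at least $1-\eta\ge1-\varepsilon$, by Lemma 4.6. ∎

Item (2) is a gap version, over finite databases, of the undecidability theorem of Calvanese et al. Together, the two items show that Theorem 3.3(3) fails as soon as each disjunct may have one cycle on the left, or one inequality on the right.

## 6. Conclusions

For unary connected queries without constants under $\mathcal{DLR}$ constraints, one can decide whether the schema guarantees that all answers to $q$ are answers to $q'$. One can also decide whether it guarantees this for some positive fraction of them. No threshold in between is decidable, even for one fixed pair of queries and with a gap arbitrarily close to the whole interval.

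The lower bound holds a fortiori for $\mathcal{DLR}_{reg}$. Our decision procedures do not cover regular expressions, constants, disconnected queries or queries of higher arity. We also leave open for which fixed cyclic left-hand queries the rate can be approximated.
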